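\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LTLf}{\ensuremath{\mathsf{LTL}_f}}
\newcommand{\LTLfMT}{\ensuremath{\mathsf{LTL}_f^{\mathsf{MT}}}}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathcal L}
\newcommand{\X}{\mathsf X}
\newcommand{\wX}{\widetilde{\mathsf X}}
\newcommand{\U}{\mathbin{\mathsf U}}
\newcommand{\Rel}{\mathbin{\mathsf R}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\wnx}{\widetilde{\bigcirc}}
\newcommand{\lt}{\mathrel{\triangleleft}}
\newcommand{\Oend}{\Omega^{\mathrm{end}}}
\newcommand{\rl}[1]{\ensuremath{\mathsf{#1}}}

\title{Decidable Fragments of \LTLf{} Modulo Linear Arithmetic:\\
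A Dichotomy for Iteration Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear temporal logic modulo theories over finite traces (\LTLfMT), the
iteration conditions of a formula are the literals that an until or release
operator can impose repeatedly. Geatti, Gianola, Gigante and Winkler gave a
tableau that terminates on formulas with finite memory. They deduced that
satisfiability is decidable when the iteration conditions are order comparisons
over $\Q$, or periodicity constraints over $\Z$.

We determine exactly which linear literals can be iterated. Consider
quantifier-free formulas over $\Q$ or over $\Z$ whose iteration conditions are
order comparisons or instances of a fixed finite set of linear literals, all
other literals being arbitrary linear ones. We prove that satisfiability is
PSPACE-complete if the set meets a simple syntactic condition, called
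one-sidedness, and undecidable otherwise. One-sided formulas need not have
finite memory, and the known tableau can diverge on them. We extend it by a
pruning rule so that it remains sound and complete and terminates on both
classes.
\end{abstract}

\section{Introduction}

Linear temporal logic~\cite{Pnueli77} over finite traces
(\LTLf)~\cite{DV13} describes terminating executions in terms of finitely many
propositions. Its extension \LTLfMT~\cite{GGG22} also describes the data that
an execution manipulates: atoms come from a first-order theory, and may relate
the current value of a variable to the next one. Over linear arithmetic this
suffices to simulate counter machines. One therefore has to look for fragments
with a decidable satisfiability problem.

Geatti, Gianola, Gigante and Winkler~\cite{GGGW23} developed a general method
for finding such fragments. They equipped the \LTLfMT{} tableau with a sound and
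complete pruning rule, and proved that the tableau is finite for every formula
with \emph{finite memory}. For arithmetic they observed that only the
\emph{iteration conditions} need to be restricted, that is, the literals on the
left of an until or on the right of a release. Satisfiability is decidable if
these are monotonicity constraints over $\Q$ (\emph{quasi-MC} formulas) or
integer periodicity constraints (\emph{quasi-IPC} formulas). Recent work on
monitoring relies on these two fragments~\cite{WKMM26}.

Finite memory is easily lost. If a variable starts at $0$ and may grow by at
most $1$ in each step, then every step adds new possible values, and the pruning
rule never applies. This leaves open whether such a constraint is really an
obstacle to decidability. The same can be asked of a budget
$x+2y+z\le 7$, of a disequality $x\ne 2y+z$, and of their combinations.

We answer this question for all linear literals. Our results concern
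quantifier-free formulas whose variables all range over $\Q$ or all range over
$\Z$. Literals that are not iteration conditions are arbitrary linear literals.
We call a set of literals \emph{one-sided} if, roughly, its inequalities are
differences $u-v\le c$ with constants $c$ on one side of zero, together with
bounds on positive combinations of variables that all point in the same
direction. Definition~\ref{def:onesided} gives the exact condition, which is
more restrictive over $\Z$. A formula is one-sided if its set of iteration
conditions is. We prove the following.

\begin{itemize}
\item \emph{Termination beyond finite memory.} With one more pruning rule, the
tableau remains sound and complete, and it is finite for every formula that has
finite memory or is one-sided (Theorem~\ref{thm:termination}).
\item \emph{Complexity.} Satisfiability of one-sided formulas is
PSPACE-complete, with numbers written in binary (Theorem~\ref{thm:pspace}). This
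includes the quantifier-free quasi-MC and quasi-IPC formulas, for which
\cite{GGGW23} gives no complexity bound.
\item \emph{Dichotomy.} If the iteration conditions may be monotonicity
constraints or instances of a fixed finite set of literals that is not
one-sided, then satisfiability is undecidable (Theorem~\ref{thm:dichotomy}).
\end{itemize}

The positive results come from a normal form for models. We let variables take
formal values such as $3+2N-N^{5}$, where $N$ stands for a very large number. If
a branch of a one-sided formula has a solution, then it has one in which every
value has few terms and small coefficients, however long the branch is. Only the
relative order of the exponents matters, so finitely many cases remain at each
instant.

Section~\ref{sec:background} recalls the logic and its tableau.
Section~\ref{sec:rule} introduces formal values and the pruning rule.
Section~\ref{sec:decidable} treats one-sided formulas, and
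Section~\ref{sec:undecidable} proves the undecidability results.
Section~\ref{sec:conclusions} compares our results with earlier work. Three
technical lemmas are proved in the Appendix.

\section{Background}
\label{sec:background}

Fix a domain $D\in\{\Q,\Z\}$, and let $V$ be a finite set of variables. For
$v\in V$, the terms $\nx v$ and $\wnx v$ both denote the value of $v$ at the
next instant. An \emph{atom} is a linear equation or inequality, with
coefficients in $D$, in the terms $v,\nx v,\wnx v$. If $D=\Z$, it may also be a
linear congruence modulo a constant. A \emph{literal} $\chi$ is an atom or a
negated atom, and \emph{formulas} are given by
\[
\phi ::= \top\mid\bot\mid\chi\mid\phi\land\phi\mid\phi\lor\phi\mid
\X\phi\mid\wX\phi\mid\phi\U\phi\mid\phi\Rel\phi .
\]
Thus all formulas in this paper are quantifier-free. The size $|\phi|$ counts
numbers in binary.

Formulas are evaluated on non-empty finite sequences of assignments $V\to D$,
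with the usual \LTLf{} meaning of tomorrow, weak tomorrow, until and release. At
the last instant, an atom containing $\nx$ is false, and an atom containing
$\wnx$ but not $\nx$ is true.

A literal is an \emph{iteration condition} of $\phi$ if it occurs in the left
argument of some $\U$ or in the right argument of some $\Rel$~\cite{GGGW23}. A
\emph{monotonicity constraint} (MC) compares two variables, or a variable and a
constant, by $=$, $\ne$, $\le$ or $<$. The variables may refer to the current or
to the next instant.

Identify $\wnx v$ with $\nx v$ and disregard the last instant. Every literal is
then equivalent to a truth value, to a possibly negated congruence, or to
\[
\alpha\cdot u=\alpha_1u_1+\dots+\alpha_ru_r\ \bowtie\ c,
\qquad {\bowtie}\in\{<,\le,=,\ne\},
\]
where the $u_i$ are distinct variables, the $\alpha_i$ are non-zero integers
with greatest common divisor $1$, and $c\in D$. Over $\Z$ we avoid $<$. We call
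this the \emph{reduced form} of the literal. The symbol $\lt$ stands for $<$
or~$\le$.

\paragraph{Tableau for \LTLfMT.}
The tableau of~\cite{GGG22} is a tree labelled by sets of formulas, with
$\{\phi\}$ at the root. Its expansion rules replace a formula as follows, with
one child for each alternative:
\[
\begin{array}{l@{\qquad}l}
\psi_1\land\psi_2\ \mapsto\ \{\psi_1,\psi_2\}, &
\psi_1\U\psi_2\ \mapsto\ \{\psi_2\}\text{ or }\{\psi_1,\X(\psi_1\U\psi_2)\},\\
\psi_1\lor\psi_2\ \mapsto\ \{\psi_1\}\text{ or }\{\psi_2\}, &
\psi_1\Rel\psi_2\ \mapsto\ \{\psi_1,\psi_2\}\text{ or }
\{\psi_2,\wX(\psi_1\Rel\psi_2)\}.
\end{array}
\]
We expand formulas in a fixed order. A label that cannot be expanded is
\emph{poised}. The \rl{STEP} rule takes a poised label $\pi$ to
$\{\psi\mid \X\psi\in\pi\text{ or }\wX\psi\in\pi\}$. A \emph{path} is a sequence
$\bar\pi=\pi_0\dots\pi_{n-1}$ of the successive poised labels obtained from
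$\{\phi\}$ by these rules.

Let $C(\pi)$ be the conjunction of the literals in $\pi$. Let
$C^{\mathrm{end}}(\pi)$ result from it by giving the atoms with $\nx$ or $\wnx$
their truth values at the last instant. Take copies $V^i=\{v^i\mid v\in V\}$ of
the variables. A superscript $(i)$ replaces $v$ by $v^i$, and $\nx v,\wnx v$ by
$v^{i+1}$. Put
\[
\Omega^+(\bar\pi)=\bigwedge_{i<n}C(\pi_i)^{(i)},\qquad
\Oend(\bar\pi)=\bigwedge_{i<n-1}C(\pi_i)^{(i)}\land
C^{\mathrm{end}}(\pi_{n-1})^{(n-1)} .
\]
We regard the literals of these conjunctions as reduced. The path $\bar\pi$ is
\emph{accepting} if $\pi_{n-1}$ contains no formula $\X\psi$ and
$\Oend(\bar\pi)$ is satisfiable.

\begin{proposition}[\cite{GGG22}]
\label{prop:paths}
A formula is satisfiable if and only if it has an accepting path.
\end{proposition}

Let $\Omega=(\ell\land\Omega^+)\lor(\neg\ell\land\Oend)$ for a fresh proposition
$\ell$. The \emph{history constraint} $h(\bar\pi)$ is
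$\exists V^0\dots V^{n-1}.\,\Omega(\bar\pi)$, with $V^n$ renamed to $V$. A
\emph{companion} of $\bar\pi$ is a non-empty proper prefix that ends in the same
label. At a poised node with path $\bar\pi$, the following rules are tried in
order before \rl{STEP}.
\begin{quote}
\rl{EMPTY}: accept if $\bar\pi$ is accepting.\\
\rl{CONTRADICTION}: reject if $\Omega(\bar\pi)$ is unsatisfiable.\\
\rl{PRUNE}: reject if $h(\bar\pi)$ entails $h(\bar\pi')$ for some companion
$\bar\pi'$.
\end{quote}
A formula has \emph{finite memory} if it has finitely many history constraints
up to equivalence.

\begin{proposition}[{\cite[Thms.~1 and~2]{GGGW23}}]
\label{prop:old}
The tableau with these rules has an accepted branch if and only if $\phi$ is
satisfiable. It is finite if $\phi$ has finite memory.
\end{proposition}

\begin{example}
\label{ex:drift}
Over $\Q$, consider
\[
\psi=(x=0\land y=0)\land
\bigl((x\le\nx x\,\land\,\nx x-x\le1\,\land\,\nx y=x)\U(x-y>1)\bigr).
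\]
We have $x-y\le1$ initially and after every step that satisfies the left
argument of the until. Hence $\psi$ is unsatisfiable. For the path that
postpones the until $n$ times, the history constraint with $\ell$ true is
\[
0\le y\le n-1\ \land\ 0\le x-y\le 1 .
\]
These constraints are satisfiable and become strictly weaker as $n$ grows. So
$\psi$ does not have finite memory, and its tableau is infinite.
\end{example}

\section{A new pruning rule for linear arithmetic}
\label{sec:rule}

In Example~\ref{ex:drift}, \rl{PRUNE} fails because it compares all the values
that two paths can reach, including values that no model needs. The new rule
compares only values of a special form, and only up to a symmetry.

\begin{definition}[Power sums]
A \emph{power sum} is a finite formal sum $\sum_e c_eN^e$ with rational
coefficients $c_e$ and rational exponents $e$. A non-zero power sum is
\emph{positive} if its term with the largest exponent has a positive
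coefficient. A power sum is \emph{integral} if it has no negative exponents and
$c_0\in\Z$. It is \emph{$K$-sparse} if it has at most three non-constant terms,
and the numerators and denominators of its coefficients are at most $K$ in
absolute value.
\end{definition}

Power sums form an ordered vector space over $\Q$ that contains $\Q$ as the
constant sums. A \emph{formal solution} of a conjunction of literals assigns
power sums to its variables so that all literals hold. If $D=\Z$, we require the
values to be integral, and we evaluate congruences on the constant coefficients.
A formal solution is $K$-sparse if all its values are.

\begin{lemma}
\label{lem:subst}
A finite conjunction of literals that has a formal solution has a solution
in~$D$.
\end{lemma}
\begin{proof}
Let $q$ be a common denominator of the exponents. Let $m$ be the product of all
moduli and all denominators of coefficients. Replace $N^e$ by $(mt)^{qe}$, for a
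positive integer $t$. This map is linear, and for large $t$ it preserves the
signs of the finitely many power sums $\alpha\cdot u-c$ that the literals test.
If $D=\Z$, each non-constant term becomes an integer divisible by all moduli. So
the values are integers and the congruences keep their truth values.
\end{proof}

A \emph{rescaling} is a map $\sum c_eN^e\mapsto\sum c_eN^{g(e)}$, where $g$ is
an increasing bijection of $\Q$ with $g(0)=0$. Rescalings are linear, and they
preserve signs, constant coefficients, integrality and $K$-sparseness. Hence
they map formal solutions to formal solutions.

Two tuples of power sums have the same \emph{type} if a rescaling maps one to
the other. Every finite increasing partial map on $\Q$ extends to an increasing
bijection. A type is therefore described by a table of coefficients, with a row
for each component, a column for each occurring exponent in increasing order,
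and a marked column for the exponent $0$. For $K$-sparse $m$-tuples this table
has size polynomial in $m$ and $\log K$. Literals can be evaluated on it in
polynomial time.

\begin{definition}[Type set]
For a path $\bar\pi$ of length $n$, let $T_K(\bar\pi)$ be the set of types of
the tuples that $K$-sparse formal solutions of $\Omega^+(\bar\pi)$ assign to
$V^n$.
\end{definition}

Write $t\xrightarrow{\pi}t'$ if $C(\pi)$ has a $K$-sparse formal solution whose
current values have type $t$ and whose next values have type $t'$. Then
\begin{equation}
\label{eq:step}
T_K(\bar\pi\pi)=\{t'\mid t\xrightarrow{\pi}t'\text{ for some }
t\in T_K(\bar\pi)\},
\end{equation}
where the type set of the empty sequence consists of all types of $K$-sparse
assignments to $V$ (integral ones if $D=\Z$). The inclusion $\subseteq$ is
immediate. For $\supseteq$, rescale the solution of $C(\pi)$ so that its current
values equal the last values of the solution of $\Omega^+(\bar\pi)$, and join
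the two. In particular, type sets are computable. Our rule is tried after the
other three.

\begin{quote}
$\rl{TYPES}_K$: reject if $T_K(\bar\pi)\subseteq T_K(\bar\pi')$ for some
companion $\bar\pi'$.
\end{quote}

\paragraph{Completeness.}
The rule is justified whenever sparse values suffice.

\begin{definition}[Sparse formulas]
A formula is \emph{$K$-sparse} if $\Oend(\bar\pi)$ has a $K$-sparse formal
solution for each of its accepting paths $\bar\pi$.
\end{definition}

\begin{lemma}
\label{lem:replace}
Let $\phi$ be $K$-sparse, and suppose that the condition of \rl{PRUNE} or of
$\rl{TYPES}_K$ holds for $\bar\pi$ and its companion $\bar\pi'$. If
$\bar\tau$ is non-empty and $\bar\pi\bar\tau$ is an accepting path, then so is
$\bar\pi'\bar\tau$.
\end{lemma}
\begin{proof}
The sequence $\bar\pi'\bar\tau$ is a path, since $\bar\pi$ and $\bar\pi'$ end in
the same label. Let $n$ be the length of $\bar\pi$. The formula
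$\Oend(\bar\pi\bar\tau)$ is the conjunction of $\Omega^+(\bar\pi)$ and a part
contributed by $\bar\tau$. These share only variables in $V^n$.

For \rl{PRUNE}, take a solution. By the entailment with $\ell$ true, its values
on $V^n$ are also the last values of a solution of $\Omega^+(\bar\pi')$. Joining
this with the values for $\bar\tau$ solves $\Oend(\bar\pi'\bar\tau)$.

For $\rl{TYPES}_K$, take a $K$-sparse formal solution. The type of its values on
$V^n$ lies in $T_K(\bar\pi')$. After rescaling, some formal solution of
$\Omega^+(\bar\pi')$ ends in exactly these values. Join the two as before and
apply Lemma~\ref{lem:subst}.
\end{proof}

\begin{theorem}[Soundness and completeness]
\label{thm:rule}
Let $\phi$ be $K$-sparse. Its tableau, augmented with $\rl{TYPES}_K$, is finite,
and has an accepted branch if and only if $\phi$ is satisfiable.
\end{theorem}
\begin{proof}
There are finitely many labels and type sets. On an infinite branch, some pair
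of a poised label and a type set would repeat, and the branch would be rejected.
As the tree is finitely branching, it is finite.

Soundness follows from Proposition~\ref{prop:paths}. For completeness we use a
minimality argument, as in~\cite{GGGW23}. Take a shortest accepting path. Its
proper prefixes are not accepting. They have satisfiable $\Omega^+$, so
\rl{CONTRADICTION} does not reject them. By Lemma~\ref{lem:replace} and
minimality, neither does a pruning rule. Hence the whole path is reached, and
\rl{EMPTY} accepts it.
\end{proof}

\section{Decidable fragments}
\label{sec:decidable}

We now give a syntactic condition that implies sparseness. Let $\LL$ be a set of
reduced literals. The \emph{inequalities of $\LL$} are its inequalities in at
least two variables, together with the two halves $\alpha\cdot u\le c$ and
$-\alpha\cdot u\le-c$ of each of its equations in at least two variables. Such
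an inequality $\alpha\cdot u\lt c$ is
\begin{itemize}
\item a \emph{difference} if it has the form $u-v\lt c$;
\item a \emph{cap} if all $\alpha_i$ are positive, and a \emph{floor} if all are
negative;
\item \emph{skew} in all other cases.
\end{itemize}
The caps $u+v\lt c$ and the floors $-u-v\lt c$ are called \emph{unit}. The
\emph{offsets} of $\LL$ are the constants of its differences, and the sums
$c+c'$ of the constant $c$ of one of its unit caps and the constant $c'$ of one
of its unit floors.

\begin{definition}[One-sidedness]
\label{def:onesided}
The set $\LL$ is \emph{one-sided} if
\begin{enumerate}
\item none of its inequalities is skew;
\item if it has both a cap and a floor, then all its caps and floors are unit;
and
\item all its offsets are $\le0$ (\emph{gap type}), or $D=\Q$ and all its
offsets are $\ge0$ (\emph{drift type}).
\end{enumerate}
A formula is \emph{one-sided} if the set of its reduced iteration conditions is.
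\end{definition}

This can be checked in polynomial time. It places no restriction on
disequalities, congruences or literals in one variable. Together with these
and with MCs, it allows, for instance, each of the following families of
iteration conditions.
\begin{itemize}
\item Over $\Q$ or $\Z$: gap-order constraints $u-v\ge c$ with $c\ge0$, together
with arbitrary caps such as $x+2\nx y+z\le7$.
\item Over $\Q$: constraints $u-v\le c$ with $c\ge0$, together with arbitrary
caps. These express bounded change, $|\nx x-x|\le c$, and cover
Example~\ref{ex:drift}.
\item Either of the above with floors in place of caps, or with one equation
$u+v=c$ in place of caps.
\end{itemize}
Quasi-MC and quasi-IPC formulas are one-sided, as their only possible offset
is~$0$.

\begin{theorem}[Sparse solutions]
\label{thm:sparse}
There is a polynomial $P$ such that every one-sided formula $\phi$ is
$2^{P(|\phi|)}$-sparse.
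\end{theorem}

We prove this in several steps, and then derive termination and the complexity
bound. The starting point is an observation from the proof
of~\cite[Thm.~5]{GGGW23}.

\begin{lemma}
\label{lem:once}
If a literal has $m$ occurrences in $\phi$ and is not an iteration condition,
then it appears at no more than $m$ positions of any path.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Thus, on any path, only a bounded number of variables occur in unrestricted
literals.

\begin{definition}[Normal system]
A \emph{normal system} is a finite conjunction $\Theta\land\Psi$ of literals
with integer coefficients and constants, together with $k\ge1$ \emph{pinned}
variables, such that:
\begin{itemize}
\item all variables of $\Theta$ are pinned;
\item each literal of $\Psi$ is a difference, a cap, a disequality or a possibly
negated congruence.
\end{itemize}
It is of \emph{gap type} if all differences in $\Psi$ have constants $\le0$, and
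of \emph{drift type} if $D=\Q$ and all have constants $\ge0$. Let $M$ be the
least common multiple of the moduli, or $1$ if there are none. The
\emph{weight} of the system is the least integer $s\ge2$ such that $k\le s$,
$M\le2^s$, and $\|\alpha\|_1,|c|\le2^s$ in every literal.
\end{definition}

The weight does not depend on the number of literals or of unpinned variables.

\begin{lemma}
\label{lem:normal}
Let $\bar\pi$ be an accepting path of a one-sided formula $\phi$. There is a
satisfiable normal system of gap or drift type, of weight polynomial in
$|\phi|$, with the following property. Each of its $K$-sparse formal solutions
yields a $K'$-sparse formal solution of $\Oend(\bar\pi)$, where $\log K'$ is
polynomial in $|\phi|+\log K$. The polynomials do not depend on $\bar\pi$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

In the next four lemmas we fix a normal system of weight $s$ and a solution. We
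identify variables with their values, and write $p\in D^k$ for the vector of
pinned values. A number is \emph{small} if its absolute value is at most
$2^{s^{O(1)}}$, with an absolute constant in the exponent. Put $B=2^s$. A
\emph{form} is a vector $\beta\in\Z^k$ with $\|\beta\|_1\le B$, and
$\mathbf 1_j$ is the $j$th unit vector.

We first split $p$ into a small part and a part that can be shrunk or stretched.

\begin{lemma}
\label{lem:split}
There are a small integer $H\ge1$ and vectors $a\in D^k$, $b\in\Z^k$ and
$\rho\in(M\Z)^k$ such that $p=a+\rho$ and
$\|a\|_\infty,\|b\|_\infty\le H$, and for every form $\beta$:
\begin{itemize}
\item either $\beta\cdot\rho=\beta\cdot b=0$,
\item or $\beta\cdot a$, $\beta\cdot b$ and $\beta\cdot\rho$ are non-zero and
have the same sign, and $|\beta\cdot a|>B$.
\end{itemize}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We use the following immediate consequences, where $\beta$ is any form. The
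last one comes from the form $\mathbf 1_j-\mathbf 1_i$.
\begin{enumerate}
\item[(S1)] The values $\beta\cdot p$, $\beta\cdot a$ and $\beta\cdot(a+bN)$
compare in the same way with each $c\in[-B,B]$. Since also $\rho\in(M\Z)^k$,
both $a$ and $a+bN$ satisfy $\Theta$.
\item[(S2)] If $\beta\cdot p\le B$, then $\beta\cdot b\le0$. Moreover,
$\beta\cdot b=0$ if and only if $\beta\cdot\rho=0$.
\item[(S3)] Either $\beta\cdot a\le\beta\cdot p$ or $\beta\cdot a<-B$.
\item[(S4)] If $p_i\le p_j$, then $0\le a_j-a_i\le p_j-p_i$ and $b_i\le b_j$.
\end{enumerate}
Put $J=BH+B$. Solutions of gap systems can be stretched.

\begin{lemma}
\label{lem:gap}
If $D=\Z$ and the system is of gap type, then it has a $K$-sparse formal
solution, with $K$ small, whose values have at most two non-constant terms.
\end{lemma}
\begin{proof}
Let $p_{\min}=\min_jp_j$. Call an integer $u$ \emph{low} if $u<p_{\min}$. For
any other $u$, let $j(u)$ be the index of a largest $p_j\le u$, and put
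\[
r(u)=u-\rho_{j(u)}\ \ge\ a_{j(u)}\ \ge\ -H .
\]
By (S4), equal entries of $p$ have equal entries in $a$, $b$ and $\rho$, so the
choice of index does not matter. Call $u$ \emph{near} if $r(u)\le J$, and
\emph{far} otherwise. Define
\[
F(u)=\begin{cases}
b_{j(u)}N+r(u) & \text{if $u$ is near},\\
b_{j(u)}N+N^{1-1/r(u)}+(r(u)\bmod M) & \text{if $u$ is far},\\
-N^{1+p_{\min}-u}+(u\bmod M) & \text{if $u$ is low}.
\end{cases}
\]
These power sums are integral and have small integer coefficients. We show that
applying $F$ to all values gives a formal solution.

\emph{Pinned variables and congruences.} We have $F(p_j)=a_j+b_jN$, so $\Theta$
holds by (S1). The constant coefficient of $F(u)$ is congruent to $u$ modulo
$M$, so all congruences keep their truth values.

\emph{Differences.} A difference $v-u\lt c$ with $c\le0$ implies $u\ge v$. It
therefore suffices to show that $F(u)-F(v)\ge u-v$ whenever $u>v$. This holds if
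$F(u)-F(v)$ has a positive leading term with a positive exponent. If $v$ is low,
that term is $N^{1+p_{\min}-v}$. Otherwise neither value is low, and
$b_{j(u)}\ge b_{j(v)}$ by (S4). If this inequality is strict, the leading term
is a positive multiple of $N$. If not, then $r(u)-r(v)=u-v$ by (S2). In this
case either both values are near and $F(u)-F(v)=u-v$, or $u$ is far and the
leading term is $N^{1-1/r(u)}$.

\emph{Caps.} Let $\sum\alpha_iu_i\lt c$ be a cap. If some $u_i$ is low, then
$\sum\alpha_iF(u_i)$ has a negative leading term with exponent at least $2$, and
the cap holds. Otherwise let $\beta=\sum\alpha_i\mathbf 1_{j(u_i)}$. We have
$\beta\cdot p\le\sum\alpha_iu_i\le B$, so $\beta\cdot b\le0$ by (S2). If
$\beta\cdot b<0$, the leading term is $(\beta\cdot b)N$, and the cap holds. If
$\beta\cdot b=0$, then $\beta\cdot\rho=0$, so
$\sum\alpha_ir(u_i)=\sum\alpha_iu_i\le B$. All $r(u_i)$ are at least $-H$, hence
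all are at most $B+BH=J$. So every $u_i$ is near, and
$\sum\alpha_iF(u_i)=\sum\alpha_iu_i$.

\emph{Disequalities.} Let $\sum\alpha_iu_i\ne c$. Group the far values by
$r(u_i)$ and the low values by $u_i$. Each group has its own exponent, different
from $0$ and $1$. If the $\alpha_i$ of some group have a non-zero sum, then
$\sum\alpha_iF(u_i)$ is not constant, and so differs from $c$. Otherwise
\[
\sum\alpha_iF(u_i)=(\beta\cdot b)N+t
\quad\text{and}\quad
\sum\alpha_iu_i=\beta\cdot\rho+t ,
\]
where $\beta$ is the sum of $\alpha_i\mathbf 1_{j(u_i)}$ over the values that
are not low, and $t$ is the sum of $\alpha_ir(u_i)$ over the near values. By
(S2), the first expression is either non-constant or equal to the second.
\end{proof}

Solutions of drift systems can be compressed.

\begin{lemma}
\label{lem:drift}
If the system is of drift type, then it has a solution with all values in
$[-J-1,J+1]$.
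\end{lemma}
\begin{proof}
Write $t^+=\max(t,0)$, and define $f\colon\Q\to[-J,H]$ by
\[
f(u)=\max\Bigl(-J,\ \max_j\bigl(a_j-(p_j-u)^+\bigr)\Bigr).
\]
We claim that applying $f$ to all values satisfies all equations and the
non-strict versions of all inequalities.

By (S4), $f(p_j)=a_j$, so $\Theta$ holds by (S1). The function $f$ is
non-decreasing and $1$-Lipschitz. For a difference $u-v\lt c$ with $c\ge0$, this
gives $f(u)-f(v)\le(u-v)^+\le c$.

Consider a cap $\sum\alpha_iu_i\lt c$. If some $f(u_i)$ equals $-J$, then
$\sum\alpha_if(u_i)\le-J+BH=-B\le c$. Otherwise
$f(u_i)=a_{j_i}-(p_{j_i}-u_i)^+$ for suitable indices $j_i$. Let
$\beta=\sum\alpha_i\mathbf 1_{j_i}$ and apply (S3). If $\beta\cdot a<-B$, then
$\sum\alpha_if(u_i)\le\beta\cdot a<c$. If $\beta\cdot a\le\beta\cdot p$, then
\[
\sum\alpha_if(u_i)\le\beta\cdot p-\sum\alpha_i(p_{j_i}-u_i)^+
=\sum\alpha_i\min(p_{j_i},u_i)\le c .
\]
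This proves the claim.

Now replace each value $u$ by $(1-\varepsilon)f(u)+\varepsilon u$, for a
rational $\varepsilon\in(0,1]$. All equations and inequalities hold, including
the strict ones. Each disequality is affine in $\varepsilon$ and holds for
$\varepsilon=1$, so it fails for at most one $\varepsilon$. Every sufficiently
small $\varepsilon$ therefore gives the required solution.
\end{proof}

Over $\Q$ we must also bound denominators. We round each value down to a grid
determined by the pinned values, and keep only the order of the remainders, much
as in the region construction of~\cite{AD94}.

\begin{lemma}
\label{lem:round}
Let $D=\Q$. There are a small integer $d\ge1$ and a formal solution that gives
each variable $u$ a value $z_u/d+\iota_u$, where $z_u\in\Z$ and
$|z_u/d-u|\le2$. Here $\iota_u$ is $0$ or of the form $N^e$ with $e<0$, and it
is $0$ for pinned variables.
\end{lemma}
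\begin{proof}
We first find $p'\in\Q^k$, with a small common denominator $d$, such that
\begin{equation}
\label{eq:cell}
\operatorname{sign}(\beta\cdot p'-m)=\operatorname{sign}(\beta\cdot p-m)
\quad\text{for all forms $\beta$ and all $m\in\Z$.}
\end{equation}
Write $p'=\lfloor p\rfloor+y$. For each form, \eqref{eq:cell} amounts to a
condition $\beta\cdot y=m$ or $m<\beta\cdot y<m+1$, with $|m|\le B$. The set of
such $y$ contains $p-\lfloor p\rfloor$, and is the relative interior of a
polytope in $[0,1]^k$. By Cramer's rule, each vertex has a common denominator of
at most $k!B^k$. Let $y$ be the barycentre of a maximal affinely independent set
of vertices. It lies in the relative interior, and we can take
$d\le(k+1)(k!B^k)^{k+1}$.

Let $\Lambda=\bigcup_j(p_j+\Z)$. By \eqref{eq:cell}, the map
$g(p_j+m)=p'_j+m$ is well defined and strictly increasing on $\Lambda$, and it
moves points by less than $1$. For $u\in\Q$, let $\hat u$ be the largest element
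of $\Lambda$ with $\hat u\le u$, and let $\delta_u=u-\hat u\in[0,1)$. Put
\[
G(u)=g(\hat u)+\iota_u,\qquad
\iota_u=\begin{cases}0&\text{if }\delta_u=0,\\
N^{\delta_u-1}&\text{otherwise.}\end{cases}
\]
These values have the required form. We have $G(p_j)=p'_j$, so $\Theta$ holds by
\eqref{eq:cell}. The map $G$ is strictly increasing and commutes with the
addition of integers, so it preserves differences.

For the remaining literals, note that by \eqref{eq:cell} the sums
$\sum\alpha_i\hat u_i$ and $\sum\alpha_ig(\hat u_i)$ compare in the same way
with $c$. In a cap we have $\sum\alpha_i\hat u_i\le c$. If this inequality is
strict, then $\sum\alpha_iG(u_i)<c$. Otherwise all $\delta_{u_i}$ vanish, and
$\sum\alpha_iG(u_i)=c=\sum\alpha_iu_i$.

In a disequality, if $\sum\alpha_i\iota_{u_i}\ne0$, then $\sum\alpha_iG(u_i)$ is
not constant. Otherwise the $\alpha_i$ belonging to each non-zero remainder sum
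to zero. Then $\sum\alpha_i\hat u_i=\sum\alpha_iu_i\ne c$, and hence
$\sum\alpha_iG(u_i)=\sum\alpha_ig(\hat u_i)\ne c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By Lemma~\ref{lem:normal}, it suffices to show that a satisfiable normal system
of gap or drift type has a $K$-sparse formal solution with $K$ small. For gap
type over $\Z$ this is Lemma~\ref{lem:gap}. For drift type, apply
Lemma~\ref{lem:round} to the solution given by Lemma~\ref{lem:drift}.

For gap type over $\Q$, take the formal solution $z/d+\iota$ from
Lemma~\ref{lem:round}. We build a system over $\Z$ in variables $y_u$.
\begin{itemize}
\item A literal $\alpha\cdot u\bowtie c$ of $\Theta$ becomes
$\alpha\cdot y\bowtie dc$.
\item For an inequality $\alpha\cdot u\lt c$ of $\Psi$ we have
$\alpha\cdot z\le dc$. If $\alpha\cdot z<dc$, we impose
$\alpha\cdot y\le dc-1$. Otherwise $\alpha\cdot\iota\lt0$, and we impose
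$\alpha\cdot y\le dc$.
\item For a disequality $\alpha\cdot u\ne c$ of $\Psi$, we impose
$\alpha\cdot y\ne dc$ if $\alpha\cdot z\ne dc$. Otherwise
$\alpha\cdot\iota\ne0$, and we impose nothing.
\end{itemize}
This is a normal system of gap type. Its weight is polynomial in $s$, and $z$
solves it. Let $y$ be the formal solution given by Lemma~\ref{lem:gap}. All
exponents in $y$ are non-negative, and all exponents in $\iota$ are negative. In
each of the cases above, $y/d+\iota$ therefore satisfies the original literal.
Its values have at most three non-constant terms, with small numerators and
denominators.
\end{proof}

Define the \emph{extended tableau} of $\phi$ as the tableau of
Section~\ref{sec:background}, augmented with $\rl{TYPES}_K$ for
$K=2^{P(|\phi|)}$ whenever $\phi$ is one-sided.

\begin{theorem}[Termination]
\label{thm:termination}
For every quantifier-free linear formula $\phi$ over $\Q$ or $\Z$, the extended
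tableau has an accepted branch if and only if $\phi$ is satisfiable. It is
finite if $\phi$ has finite memory or is one-sided.
\end{theorem}
\begin{proof}
For one-sided formulas, combine Theorems~\ref{thm:rule} and~\ref{thm:sparse}.
For all other formulas, use Proposition~\ref{prop:old}.
\end{proof}

By Example~\ref{ex:drift}, the extended tableau terminates on strictly more
formulas than the tableau of~\cite{GGGW23}. To decide satisfiability, it is
enough to follow one branch and one type at a time.

\begin{theorem}[Complexity]
\label{thm:pspace}
Over $\Q$ and over $\Z$, satisfiability of quantifier-free one-sided formulas is
PSPACE-complete. Hardness holds already if all literals are MCs.
\end{theorem}
\begin{proof}
Let $K=2^{P(|\phi|)}$. A nondeterministic algorithm stores a poised label $\pi$
and the type $t$ of a $K$-sparse assignment to $V$, integral if $D=\Z$. It
starts with any poised expansion of $\{\phi\}$ and any such type. It accepts if
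$\pi$ contains no formula $\X\psi$ and $t$ satisfies $C^{\mathrm{end}}(\pi)$.
Otherwise it guesses a next poised label $\pi'$, and the type of a pair of
assignments witnessing $t\xrightarrow{\pi}t'$. It then continues with
$(\pi',t')$. All these objects have polynomial size.

By \eqref{eq:step}, the algorithm can accept exactly if some path ends in a
label without formulas $\X\psi$ and has a $K$-sparse formal solution of $\Oend$.
By Lemma~\ref{lem:subst}, Theorem~\ref{thm:sparse} and
Proposition~\ref{prop:paths}, this is equivalent to satisfiability. Savitch's
theorem gives the upper bound.

Satisfiability of propositional \LTLf{} is PSPACE-hard~\cite{DV13}. To reduce it
to our problem, pass to negation normal form and replace each proposition $q$ by
$x_q=0$.
\end{proof}

\section{Undecidable fragments}
\label{sec:undecidable}

Let $\LL$ be a finite set of reduced literals. An \emph{instance} of a literal
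is obtained by replacing its variables with terms $v,\nx v,\wnx v$ or constants
from $D$, not necessarily distinct. An \emph{$\LL$-formula} is a quantifier-free
formula whose iteration conditions are MCs or instances of members of $\LL$. Its
other literals are arbitrary linear literals.

We show that $\LL$-formulas can count whenever $\LL$ is not one-sided. Since
$\LL$ may contain only inequalities, and even only strict ones, an exact
increment need not be available. Instead we move two variables at once, and use
a test at the end of the run to bound the error in all earlier steps.

Call a relation on $D$ \emph{expressible} if it is defined by an existentially
quantified conjunction of MCs and instances of members of $\LL$.

\begin{definition}[Ladder]
Let $\mathit{Init}$ and $\mathit{Fin}$ be conjunctions of linear literals in
$x,y$, and let $\mathit{Up}\subseteq D^2\times D^2$ be expressible. A
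\emph{climb} is a sequence $(x_0,y_0),\dots,(x_n,y_n)$ that starts in
$\mathit{Init}$, ends in $\mathit{Fin}$, and has all consecutive pairs in
$\mathit{Up}$. These data form a \emph{ladder} if:
\begin{enumerate}
\item[(L1)] for any two climbs $(x_i,y_i)_i$ and $(x'_j,y'_j)_j$ with the same
first element, $x_i\le x'_j$ implies $i\le j$;
\item[(L2)] there are arbitrarily long climbs all of whose non-empty prefixes
are climbs.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:minsky}
If $\LL$ has a ladder, then satisfiability of $\LL$-formulas is undecidable.
\end{lemma}
\begin{proof}
It is undecidable whether a two-counter machine halts when started with both
counters at zero~\cite{Minsky67}. We use a variable $q$ for the control state.
For each counter $i\in\{1,2\}$ we use two pairs of variables, $I_i$ and $E_i$,
which count its increments and its decrements. We write $x(I_i)$ and $x(E_i)$
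for their first components.

Let $\mathit{Step}$ have one disjunct for each transition. The disjunct fixes
$q$ and $\nx q$, and requires
\begin{itemize}
\item $\mathit{Up}(I_i,\nx I_i)$, for an increment of counter $i$;
\item $\mathit{Up}(E_i,\nx E_i)\land\nx x(E_i)\le x(I_i)$, for a decrement;
\item $x(I_i)\le x(E_i)$, for a zero test.
\end{itemize}
It also requires that every pair not moved by $\mathit{Up}$ keeps its value. The
quantified variables of $\mathit{Up}$ become additional variables in $V$. Then
\[
q=q_{\mathrm{start}}\land\mathit{Init}(I_1)\land I_1=E_1=I_2=E_2\land
\Bigl(\mathit{Step}\U\bigl(q=q_{\mathrm{halt}}\land
\bigwedge_{i=1,2}(\mathit{Fin}(I_i)\land\mathit{Fin}(E_i))\bigr)\Bigr)
\]
is an $\LL$-formula.

Consider a model, up to the instant that fulfils the until. The moves of each
pair form a climb, and the four climbs have the same first element. By (L1), the
test at a decrement ensures that the decrements of a counter never outnumber its
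increments. Again by (L1), a zero test can then succeed only if the two numbers
are equal. So the model describes a halting computation.

Conversely, given a halting computation, take a longer climb as in (L2). Give
each pair the value $(x_m,y_m)$ when it has moved $m$ times. By (L1), the $x_m$
increase strictly, so all tests succeed. By (L2), $\mathit{Fin}$ holds for all
four pairs at the end.
\end{proof}

Say that a relation $R$ \emph{approximates} $\alpha\cdot u\le0$ if, for some
rational $C\ge0$,
\[
\{u\mid\alpha\cdot u\le-C\}\ \subseteq\ R\ \subseteq\
\{u\mid\alpha\cdot u\le C\}.
\]
This property is preserved when we identify variables, set variables to $0$, or
multiply $\alpha$ by a positive rational.

\begin{lemma}
\label{lem:approx}
For every inequality $\alpha\cdot u\lt c$ of $\LL$, some expressible relation
approximates $\alpha\cdot u\le0$. If the inequality is a difference, a unit cap
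or a unit floor, then it is itself expressible.
\end{lemma}
\begin{proof}
This is clear unless the inequality is a half of an equation. In that case
consider
\[
\exists w.\ \alpha\cdot w=c\ \land\bigwedge_{\alpha_i>0}u_i\le w_i\ \land
\bigwedge_{\alpha_i<0}w_i\le u_i .
\]
It says that $c-\alpha\cdot u$ is a combination of the $|\alpha_i|$ with
non-negative coefficients in $D$. This is equivalent to $\alpha\cdot u\le c$ if
$D=\Q$ or some $|\alpha_i|$ equals $1$. In the remaining case, every
sufficiently large integer is such a combination, because the $\alpha_i$ have
greatest common divisor $1$.
\end{proof}

\begin{lemma}
\label{lem:slope}
If $\LL$ violates condition 1 or 2 of Definition~\ref{def:onesided}, then some
expressible relation $R(u,v)$ approximates $v-\lambda u\le0$ for a positive
rational $\lambda\ne1$.
\end{lemma}
\begin{proof}
Suppose that $\LL$ has a skew inequality. Choose a non-empty set $S$ of indices
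with positive coefficients and a non-empty set $S'$ of indices with negative
coefficients such that $\sum_S\alpha_i\ne\sum_{S'}|\alpha_i|$. With two
variables this is possible because the inequality is not a difference. With more
variables, if two singletons give equal sums, add a third index to one of them.
In the relation of Lemma~\ref{lem:approx}, substitute $v$ at $S$, $u$ at $S'$,
and $0$ elsewhere.

Now suppose that $\LL$ has a cap and a floor that are not both unit. Similar
substitutions give expressible relations $R_1(v,w)$ and $R_2(w,u)$ that
approximate $v+\kappa w\le0$ and $-w-\kappa'u\le0$, with $\kappa,\kappa'>0$. A
non-unit inequality offers two different ratios. These are $\alpha_2/\alpha_1$
and $\alpha_1/\alpha_2$ if it has two variables, and $\alpha_2/\alpha_1$ and
$(\alpha_2+\alpha_3)/\alpha_1$ otherwise. So we can arrange that
$\lambda=\kappa\kappa'\ne1$.

Let $C$ be a constant that works for both relations, and put
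$R=\exists w.\,R_1\land R_2$. Then $R(u,v)$ implies
$v-\lambda u\le C+\kappa C$. Conversely, if
$v-\lambda u\le-C-\kappa(C+1)$, then $w=\lceil C-\kappa'u\rceil$ is a witness.
\end{proof}

\begin{lemma}
\label{lem:geometric}
If some expressible relation $R(u,v)$ approximates $v-\lambda u\le0$ for a
rational $\lambda>1$, then $\LL$ has a ladder.
\end{lemma}
\begin{proof}
Let $C$ be the constant of the approximation, and put $\theta=-C/(\lambda-1)$.
Then $R(u,v)$ implies $v-\theta\le\lambda(u-\theta)$. Put
$\eta=(\lambda-1)/(2\lambda)$, so that $\lambda(1-\eta)>1$. Define
\begin{align*}
\mathit{Init}&:\quad x-\theta>0\ \land\
(x-\theta)+(y-\theta)\le\eta(x-\theta),\\
\mathit{Up}&:\quad R(x,x')\land R(y,y'),\\
\mathit{Fin}&:\quad (x-\theta)+(y-\theta)\ge0 .
\end{align*}
Along a climb with last index $n$, the numbers $\xi_i=(x_i-\theta)/\lambda^i$
and $\zeta_i=(y_i-\theta)/\lambda^i$ do not increase. Hence
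\[
\xi_0\ge\xi_i\ge\xi_n\ge-\zeta_n\ge-\zeta_0\ge(1-\eta)\xi_0 .
\]
So $x_i-\theta$ lies in $[(1-\eta)\lambda^i\xi_0,\ \lambda^i\xi_0]$. These
intervals are disjoint and increasing, and they depend only on $x_0$. This
proves (L1).

For (L2), fix $n$ and take a large integer $S$. Put $x_0=S$ and
$y_0=\lfloor-(1-\eta/2)S\rfloor$, and apply
$u\mapsto\lfloor\lambda u-C\rfloor$ to both components $n$ times. All steps lie
in $\mathit{Up}$. For $i\le n$ we have
\[
x_i-\theta=\lambda^iS+O(1),\qquad
(x_i-\theta)+(y_i-\theta)=\tfrac\eta2\lambda^iS+O(1),
\]
with error terms bounded independently of $S$. For large $S$, the first pair
thus satisfies $\mathit{Init}$, and every pair satisfies $\mathit{Fin}$.
\end{proof}

\begin{lemma}
\label{lem:additive}
If $\LL$ violates condition 3 of Definition~\ref{def:onesided}, then it has a
ladder.
\end{lemma}
\begin{proof}
Call $c\in D$ \emph{available} if there is an expressible relation $R_c(u,v)$
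that implies $v-u\le c$, and is implied by $v-u<c$ if $D=\Q$ and by $v-u\le c$
if $D=\Z$. By composition of relations, sums of available numbers are available.

Every offset is available. For a difference this is Lemma~\ref{lem:approx}. For
a unit cap and a unit floor, apply the cap to $v,w$ and the floor to $w,u$, and
quantify $w$ existentially. Over $\Z$, the MC $v<u$ makes $-1$ available too. By
assumption, some positive and some negative number are therefore available.
Taking suitable multiples, we obtain $g>0$ such that $g$ and $-g$ are both
available.

Let $\eta=g/2$ over $\Q$ and $\eta=0$ over $\Z$. Define
\[
\mathit{Init}:\ x=0\land y=\eta,\qquad
\mathit{Up}:\ R_{-g}(x',x)\land R_g(y,y'),\qquad
\mathit{Fin}:\ x\le y .
\]
Along a climb with last index $n$, the numbers $x_i-ig$ do not decrease and the
numbers $y_i-ig$ do not increase. Hence
\[
0\le x_i-ig\le x_n-ng\le y_n-ng\le\eta<g ,
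\]
which gives (L1). For (L2), let $\varepsilon=\eta/(2n)$, and take
$x_i=i(g+\varepsilon)$ and $y_i=\eta+i(g-\varepsilon)$ for $i\le n$.
\end{proof}

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
Let $\LL$ be a finite set of reduced linear literals over $\Q$ or over $\Z$.
Satisfiability of $\LL$-formulas is PSPACE-complete if $\LL$ is one-sided.
Otherwise it is undecidable, even for formulas whose only temporal operator is a
single until.
\end{theorem}
\begin{proof}
Let $\LL$ be one-sided. Consider an instance of an inequality of $\LL$ that
still has at least two variables. If the inequality is a difference, a unit cap
or a unit floor, the instance is a renaming of it. Any such instance of a cap is
a cap, and likewise for floors. MCs add only differences, with offset $0$ or,
over $\Z$, $-1$. Hence every $\LL$-formula is one-sided, and
Theorem~\ref{thm:pspace} applies.

If $\LL$ violates condition 3, use Lemmas~\ref{lem:additive}
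and~\ref{lem:minsky}. If it violates condition 1 or 2, take $R$ and $\lambda$
from Lemma~\ref{lem:slope}. For $\lambda>1$, use Lemmas~\ref{lem:geometric}
and~\ref{lem:minsky}. For $\lambda<1$, let $\LL^-$ result from $\LL$ by
replacing each variable with its negative. The relation $R(-v,-u)$ is
expressible from $\LL^-$ and approximates $v-u/\lambda\le0$. So satisfiability
of $\LL^-$-formulas is undecidable. Negating all variables turns these into
equisatisfiable $\LL$-formulas.
\end{proof}

Table~\ref{tab:examples} applies the theorem to some small sets.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
$\LL$ & over $\Q$ & over $\Z$\\
\midrule
$u-v\ge3,\quad u+2v+w\le7,\quad u\ne2v+w$ & PSPACE-complete & PSPACE-complete\\
$u-v\ge1,\quad u+v=5$ & PSPACE-complete & PSPACE-complete\\
$u-v\le3,\quad u+2v+w\le7,\quad u\ne2v+w$ & PSPACE-complete & undecidable\\
$u+v\le1,\quad u+v\ge0$ & PSPACE-complete & undecidable\\
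$u-v\ge1,\quad u-v\le3$ & undecidable & undecidable\\
$u+2v\le0,\quad u+v\ge0$ & undecidable & undecidable\\
$u<2v$ & undecidable & undecidable\\
\bottomrule
\end{tabular}
\caption{Satisfiability of $\LL$-formulas.}
\label{tab:examples}
\end{table}

\section{Related work and conclusions}
\label{sec:conclusions}

We have classified the finite sets of linear literals that can be iterated,
along with MCs, in quantifier-free \LTLfMT{} over $\Q$ or $\Z$. The one-sided
sets give a PSPACE-complete logic with a terminating tableau, and all others
give an undecidable logic.

The closest work is that of Geatti, Gianola, Gigante and Winkler~\cite{GGGW23}.
It is the source of \rl{PRUNE}, of finite memory, and of the idea of restricting
only iteration conditions. Our results strengthen its termination theorem for
linear arithmetic. Its fragments based on bounded lookback work over other
theories too, and restrict how literals interact rather than what they look
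like. They are incomparable with one-sidedness. Over linear arithmetic they
remain covered by the finite-memory case of Theorem~\ref{thm:termination}.

When \emph{all} literals are restricted, PSPACE-completeness is known for
MCs~\cite{DD07}, for periodicity constraints~\cite{Demri06}, and for their
combination over $\Z$~\cite{DG08}. Gap-order constraints go back to
Revesz~\cite{Revesz93}, and Bozzelli and Pinchinat~\cite{BP14} obtained PSPACE
bounds for verifying systems built from them. These temporal results cover
infinite traces, which we do not treat. For finite traces, Felli, Montali and
Winkler~\cite{FMW22} handle gap-order constraints through \emph{finite
summaries}, which identify history constraints that differ only in large
constants. Our type sets follow their idea of comparing histories more coarsely
than by equivalence. Gianola, Montali and Winkler~\cite{GMW26} study monitoring
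in the presence of databases, a direction orthogonal to ours. We know of no
earlier decidability result for drift type, or for iterating caps and general
disequalities together with MCs.

Unrestricted difference constraints are well known to make LTL undecidable; see
\cite{DG09} for sharp versions. Felli et al.~\cite{FMPW23} note that negated
gap-order constraints over $\Z$ suffice. Theorem~\ref{thm:dichotomy} extends
these facts to every set that is not one-sided. It also shows that negated
gap-order constraints are harmless as iteration conditions over $\Q$, as long as
positive gaps are not iterated too.

Several tools in our proofs are classical. Symbolic infinite and infinitesimal
values are used in linear quantifier elimination~\cite{LW93}.
Lemma~\ref{lem:split} adapts the cone argument of Cook et al.~\cite{CGST86}. The
last step of Lemma~\ref{lem:drift} is the independence of disequalities over
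convex sets~\cite{LM92}.

Three questions remain. The first is to classify infinite traces, and formulas
that mix integer and rational variables. The second concerns formulas in which
the non-iterated literals must also come from $\LL$. Lemma~\ref{lem:geometric}
uses other literals, so more sets may be decidable there. Finally, type sets can
be exponentially large, and a practical implementation would need to represent
them symbolically.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:once}]
Along the branch, attach to each formula in a label a node of the syntax tree of
$\phi$. The formula $\phi$ gets the root. An argument produced by a rule gets
the corresponding child, and we say that this child is \emph{entered}. An until
or release formula keeps its node while it is postponed under $\X$ or $\wX$. If
a formula is produced twice in the same label, keep just one of its nodes.

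Call a node \emph{plain} if it lies neither in the left argument of an until nor
in the right argument of a release. We show by induction on depth that every
plain node is entered at most once. The root is entered only at the start. The
parent of any other plain node is plain, and so is entered at most once. A
Boolean or tomorrow node disappears when it passes to its children. An until
node disappears when it passes to its right child, and a release node disappears
when it passes to its left child. This proves the claim.

All occurrences of the given literal are plain. Each time one of them is
entered, the literal remains only until the next \rl{STEP}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Fix a solution of $\Oend(\bar\pi)$, and drop the conjuncts that are truth
values. Let $\Psi$ consist of the copies of iteration conditions, with equations
split into their halves. Let $\Theta$ consist of the other literals, and pin its
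variables. By Lemma~\ref{lem:once}, there are at most $|\phi|^2$ of them. Fix a
type, gap or drift, that the iteration conditions of $\phi$ have. We transform
the system and its solution in four steps.

\emph{Step 1: avoid having both caps and floors.} Suppose that $\Psi$ has both,
so that all of them are unit. Let $\gamma$ be the largest constant of a cap in
$\Psi$ for gap type, and the smallest for drift type. Write $u^*=2u-\gamma$.
Differences, caps and floors with constant $c$ become, respectively,
\[
u^*-v^*\lt2c,\qquad u^*+v^*\lt2(c-\gamma),\qquad -u^*-v^*\lt2(c+\gamma).
\]
In the last case $c+\gamma$ is an offset. Hence all right-hand sides are $\le0$
for gap type, and $\ge0$ for drift type.

For each variable $u$, choose $\sigma_u\in\{1,-1\}$ such that
$\tilde u=\sigma_uu^*$ is non-negative in the solution. Substitute
$u=(\gamma+\sigma_u\tilde u)/2$ everywhere, and multiply each literal, including
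its modulus, by $2$. Add $\tilde u\ge0$ to $\Psi$, and over $\Z$ also
$\tilde u\equiv\gamma\pmod2$. Each inequality displayed above becomes a
difference, a unit cap or a unit floor with the same right-hand side.

For gap type, a resulting cap has a constant $\le0$ and holds in the solution.
Both its variables are therefore $0$ there. Replace it by
$\tilde u\le0\land\tilde v\le0$. For drift type, a resulting floor follows from
$\tilde u,\tilde v\ge0$ and can be dropped, unless it is
$-\tilde u-\tilde v<0$. In that case replace it by one of $\tilde u>0$ and
$\tilde v>0$ that holds in the solution. In both cases the new system is
satisfiable and implies the old one, also for formal solutions.

\emph{Step 2: remove floors.} If $\Psi$ still has floors, then it has no caps.
Replace every variable by its negative. Floors become caps, and differences keep
their constants.

\emph{Step 3: remove inequalities in one variable.} Replace each literal
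$u\lt c$ or $c\lt u$ of $\Psi$ by $u-w_c\lt0$ or $w_c-u\lt0$, respectively. Here
$w_c$ is a new pinned variable, shared by all literals with the constant $c$,
and we add $w_c=c$ to $\Theta$. We add $w_0$ in any case, so that some variable
is pinned. Only $O(|\phi|)$ constants $c$ occur, since each is $0$ or is
determined up to sign by a literal of $\phi$ and by $\gamma$.

\emph{Step 4: clear denominators.} Over $\Q$, every constant is an integer
combination of constants of reduced literals of $\phi$. Scale all variables by
the product of the denominators of the latter. This makes all constants
integers, and leaves the coefficients unchanged.

The result is a satisfiable normal system of the chosen type. Its coefficients
and constants have polynomially many bits, and its moduli divide twice the
product of the moduli in $\phi$. So its weight is polynomial in $|\phi|$.

Each original variable is an affine function of one new variable, with
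coefficients of polynomially many bits. Such a function adds no non-constant
terms to a power sum. Over $\Z$, the parity conditions of Step~1 ensure that the
resulting values are integral. This gives the bound on $K'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Consider the cone
\[
\{y\in\Q^k\mid\beta\cdot y\ge0\text{ for every form $\beta$ with }
\beta\cdot p\ge0\}.
\]
It contains $p$. It is pointed, because all $\pm\mathbf 1_j$ are forms. It is
thus generated by its extreme rays, and by Cramer's rule these contain non-zero
integer vectors with entries of absolute value at most $k!B^k$. By
Carath\'eodory's theorem, $p=\sum_{i=1}^m\lambda_ig_i$ for $m\le k$ such vectors
$g_i$ and rationals $\lambda_i\ge0$.

Let $I=\{i\mid\lambda_i>B+M\}$. For $i\in I$, write $\lambda_i=\mu_i+\nu_i$,
where $B<\mu_i\le B+M$ and $\nu_i$ is a positive multiple of $M$. For
$i\notin I$, let $\mu_i=\lambda_i$. Put
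\[
a=\sum_{i=1}^m\mu_ig_i,\qquad
\rho=\sum_{i\in I}\nu_ig_i,\qquad
b=\sum_{i\in I}g_i,\qquad
H=k(B+M)\,k!B^k .
\]
Then $\rho\in(M\Z)^k$, so $a=p-\rho\in D^k$. The bounds on $a$ and $b$ hold, and
$H$ is small.

Let $\beta$ be a form. Replacing it by $-\beta$ if necessary, assume that
$\beta\cdot p\ge0$. Then every $\beta\cdot g_i$ is a non-negative integer. If
$\beta\cdot g_i=0$ for all $i\in I$, then $\beta\cdot\rho=\beta\cdot b=0$.
Otherwise $\beta\cdot g_i\ge1$ for some $i\in I$. In that case $\beta\cdot\rho$
and $\beta\cdot b$ are positive, and $\beta\cdot a\ge\mu_i>B$.
\end{proof}

\end{document}
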